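# Hessian preconditioning is necessary and sufficient for single-timescale policy gradient primal-dual methods in constrained Markov decision processes

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We determine which preconditioners make the Policy Gradient Primal-Dual (PG-PD) method converge on discounted constrained Markov decision processes with two or more constraints. Every transition kernel and every smooth preconditioner fall into one of two cases. If the preconditioner is a Hessian in the occupancy measure, the worst-case duality gap of the averaged iterates vanishes with the stepsizes, and the best rate over small constant stepsizes is $\Theta(T^{-1/2})$. Otherwise, the gap has a floor of exact order $\min\{\sqrt{\eta_2/\eta_1},\sqrt{\eta_1/\eta_2}\}$, however small the primal and dual stepsizes $\eta_1,\eta_2$ are, and the best rate is $\Theta(T^{-1/3})$. Among preconditioners that act state by state, the first case consists exactly of those of policy mirror descent. Plain, softmax, and damped natural policy gradients all suffer such a floor whenever the policy affects state visitation.**

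## I. Introduction

Primal-dual policy search is a standard way to solve constrained Markov decision processes (CMDPs) [1]. The policy ascends the Lagrangian while the multipliers integrate the constraint violation. The known guarantees depend on how the policy gradient is preconditioned. With Fisher preconditioning, the averaged optimality gap and constraint violation are $O(T^{-1/2})$ [2]. Without preconditioning, Ding, Zhang, Başar, and Jovanović [3] obtained $O(T^{-1/4})$, and Ying et al. [4] improved this to $O(T^{-1/3})$. Both of these analyses require a multiplier that is much slower than the policy.

Reference [3] closes by pointing to a common framework for methods with and without Fisher preconditioning. Such a framework has to say whether the slower rates are real, which property of the Fisher matrix matters, and what could replace it. We answer these questions.

**Our contribution:** We fix an arbitrary transition kernel and an arbitrary smooth preconditioner, and take the worst case over rewards, constraints, and initial points.

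1. With stepsizes of comparable size, the long-run duality gap vanishes in the small-step limit if and only if the preconditioner is a Hessian in the occupancy measure. In both cases we find the worst-case gap for all small stepsizes and all horizons, up to one logarithm in a transient term (Theorem 1).
2. Every non-Hessian preconditioner fails on an exact periodic orbit of a CMDP with two linear constraints. In dimension at least three, the average reward on this orbit falls short of the optimum by the order of the floor, unless the preconditioner is a scalar function times a Hessian one (Theorem 2).
3. A statewise preconditioner is Hessian if and only if it is the preconditioner of policy mirror descent (Theorem 7). The visitation weights in the Fisher matrix are therefore necessary, while its entropic form is not.

**Related work:** Kakade's metric [5] is the Hessian of a conditional entropy of the occupancy measure [6]. Alvarez, Bolte, and Brahic [7] characterized Hessian metrics by the integrability property that underlies Bregman Lyapunov functions. Our sufficiency proof is of this standard type. The absence of such a Lyapunov function does not by itself imply failure, and our main contribution is the converse.

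The closest negative results concern online learning. Hessian compatibility gives sublinear regret on hidden-convex losses [8]. Barakat et al. [9] showed that regret can be linear without it, and Soleymani et al. [10] related linear regret to circulation around loops. In those works an adversary chooses a new loss at every step to steer the learner. In a CMDP all data are fixed, so the multipliers must generate the loop and sustain it. Cycles of descent-ascent have also been built in specially designed Polyak–Łojasiewicz games [11], [12]. Our construction applies to every kernel and preconditioner.

Regularization, optimism, augmented Lagrangians, and inner loops give stronger guarantees by changing the iteration [13]–[15], and we do not consider them. We do cover multipliers that are faster than the policy, the ordering that [16] reports in common implementations.

**Paper organization:** Section II states the problem. Section III presents the method, the main theorems, and their proofs from four lemmas. Section IV classifies statewise preconditioners, and Section V concludes. The lemmas are proved in the appendix.

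## II. Constrained Markov Decision Processes

An *environment* consists of finite state and action sets $S$ and $A$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho>0$. A policy $\theta\in\Theta:=\Delta_A^{|S|}$ assigns a distribution $\theta(s)$ to each state. We assume that $n:=\dim\Theta=|S|(|A|-1)\ge2$. The occupancy measure and state visitation are

$$q^\theta(s,a)=\sum_{t\ge0}\gamma^t\Pr(s_t=s,a_t=a),\qquad d^\theta(s)=\sum_a q^\theta(s,a).$$

Thus $d^\theta\ge\rho$ and $\sum_s d^\theta(s)=1/(1-\gamma)$. The map $\theta\mapsto q^\theta$ is a smooth bijection onto a polytope $\mathcal Q$, with smooth inverse $\psi(q)(s,a)=q(s,a)/\sum_{a'}q(s,a')$ [1]. Interiors and derivatives are taken relative to affine hulls.

Given a reward $r$ and utilities $g_1,\dots,g_m$ with values in $[0,1]$, let $V_r(\theta)=\langle q^\theta,r\rangle$ and $V_g(\theta)=(\langle q^\theta,g_i\rangle)_{i\le m}$. The problem is

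$$\underset{\theta\in\Theta}{\text{maximize}}\ V_r(\theta)\quad\text{subject to}\quad V_g(\theta)\ge b,\tag{1}$$

where $b\in(0,1/(1-\gamma)]^m$. We denote an optimal policy by $\theta^\star$ and its value by $V^\star$. The Lagrangian is $L(\theta,\lambda)=V_r(\theta)+\langle\lambda,V_g(\theta)-b\rangle$.

*Assumption 1 (Strict Feasibility):* Some policy satisfies every constraint with margin $\xi>0$.

As in [3], let $\lambda_{\max}=2/((1-\gamma)\xi)$ and $\Lambda=[0,\lambda_{\max}]^m$. Linear programming duality gives $\lambda^\star\ge0$ with $\max_\theta L(\theta,\lambda^\star)=V^\star$ and $\|\lambda^\star\|_1\le\lambda_{\max}/2$.

For iterates $(\theta_t,\lambda_t)$, let $\bar V_r,\bar V_g,\bar\lambda$ denote averages over $0\le t<T$. Define

$$\mathrm{Err}_T=V^\star-\bar V_r+\lambda_{\max}\big\|[b-\bar V_g]_+\big\|_1,\qquad \mathrm{Gap}_T=\mathrm{Err}_T+\max_\theta L(\theta,\bar\lambda)-V^\star .$$

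The first quantity combines the two criteria of [3]. It dominates both the optimality gap and $\lambda_{\max}/2$ times the constraint violation. The second is the duality gap of the averages, and $\mathrm{Gap}_T\ge\mathrm{Err}_T$.

## III. Algorithm and Convergence

### A. Preconditioned PG-PD Method

A *preconditioner* is a smooth field $B(\theta)$, $\theta\in\Theta$, of symmetric positive definite operators on the tangent space of $\Theta$. We study

$$\begin{aligned}\theta_{t+1}&=\operatorname*{arg\,max}_{\theta\in\Theta}\Big\{\eta_1\langle\nabla_\theta L(\theta_t,\lambda_t),\theta-\theta_t\rangle-\tfrac12\langle\theta-\theta_t,B(\theta_t)(\theta-\theta_t)\rangle\Big\},\\ \lambda_{t+1}&=\mathcal P_\Lambda\big(\lambda_t-\eta_2(V_g(\theta_t)-b)\big).\end{aligned}\tag{2}$$

The choice $B=I$ gives the method of [3]. In occupancy coordinates the preconditioner becomes

$$H(q)=\psi'(q)^\top B(\psi(q))\,\psi'(q).$$

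We call $B$ *Hessian* if $H=\nabla^2\Phi$ on the interior of $\mathcal Q$ for some function $\Phi$. We call it *conformally Hessian* if $e^{-f}B$ is Hessian for some smooth scalar function $f$ on the interior.

### B. Convergence and Optimality

Set

$$\eta=\min\{\eta_1,\eta_2\},\qquad \kappa=\min\big\{\sqrt{\eta_2/\eta_1},\ \sqrt{\eta_1/\eta_2}\big\}.$$

Let $\mathcal E_T$ be the supremum of $\mathrm{Gap}_T$ over all $(r,g,b)$ satisfying Assumption 1 and all initial points in $\Theta\times\Lambda$. Positive constants $c,C$, and those in $O(\cdot)$, may depend on the environment, $B$, $m$, and $\xi$. They never depend on $(r,g,b)$, the initial point, the stepsizes, or $T$.

**Theorem 1 (Dichotomy).** *Fix an environment and a preconditioner. There is $\xi_0>0$ such that, for every $m\ge2$ and $\xi\le\xi_0$, there is $\bar\eta\in(0,1]$ for which the following holds for all $\eta_1,\eta_2\le\bar\eta$ and $T\ge1$.*

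*(i) If $B$ is Hessian, then*

$$c\min\Big\{1,\ \eta+\frac1{\eta T}\Big\}\le\mathcal E_T\le C\Big(\eta+\frac1{\eta T}\Big).$$

*(ii) If $B$ is not Hessian, then*

$$c\min\Big\{1,\ \kappa+\frac1{\eta T}\Big\}\le\mathcal E_T\le C\Big(\kappa+\frac1{\eta T}+\frac{\log(1/\kappa)}{\eta_1T}\Big).$$

*Consequently, the infimum of $\mathcal E_T$ over these stepsizes is $\Theta(T^{-1/2})$ in case (i) and $\Theta(T^{-1/3})$ in case (ii).*

*The lower bound in (i) also holds for the worst-case $\mathrm{Err}_T$. So does the one in (ii) if $n\ge3$ and $B$ is not conformally Hessian.*

In case (ii), shrinking both stepsizes by the same factor does not reduce the order of the floor. Separating the timescales does, and either ordering works. For $\eta_2\le\eta_1$, the logarithmic term equals $\kappa^2\log(1/\kappa)/(\eta T)$ and can be dropped. In particular, the scaling $\eta_1\asymp1$, $\eta_2\asymp T^{-1/2}$ of [3] gives $\mathcal E_T\asymp T^{-1/4}$.

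The floors come from periodic orbits, whose existence needs weaker hypotheses. Let $B$ be smooth and positive definite only on the interior of $\Theta$. A *smooth rule with preconditioner $B$* is an update $\theta_{t+1}=\mathcal U(\theta_t,\eta_1\nabla_\theta L(\theta_t,\lambda_t))$, where $\mathcal U$ is smooth near $\operatorname{int}\Theta\times\{0\}$ and

$$\mathcal U(\theta,v)=\theta+B(\theta)^{-1}v+O(|v|^2)$$

locally. This includes (2), mirror steps, and gradient steps in softmax parameters. The dual update remains that of (2).

**Theorem 2 (Periodic Orbits).** *Fix an environment and a smooth rule. There are $c,\xi_0>0$ with the following property. For all $\eta_1,\eta_2\in(0,1]$ and $\xi\le\xi_0$, some problem (1) with two constraints and margin $\xi_0$ has a periodic orbit whose averages over a period satisfy $\bar V_g\ge b$ and:*

*(a) $V^\star-\bar V_r\ge c\eta$;*

*(b) the duality gap is at least $c\kappa$, if $B$ is not Hessian;*

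*(c) $V^\star-\bar V_r\ge c\kappa$, if $n\ge3$ and $B$ is not conformally Hessian.*

### C. Circulation in Occupancy Measure

For a comparator $y\in\Theta$, let $X_y(\theta)=\psi'(q^\theta)(q^y-q^\theta)$. Differentiating $\psi$ and using that $L$ is affine in $q$ gives

$$X_y(\theta)(s)=\frac{d^y(s)}{d^\theta(s)}\big(y(s)-\theta(s)\big),\qquad L(y,\lambda)-L(\theta,\lambda)=\langle\nabla_\theta L(\theta,\lambda),X_y(\theta)\rangle.\tag{3}$$

This is the performance difference identity [17]. Define

$$\omega_y=BX_y,\qquad \Omega(u,v)=(\partial_uH)v-(\partial_vH)u.$$

In occupancy coordinates the covector field $\omega_y$ is $H(q)(q^y-q)$. Its antisymmetrized Jacobian is $(u,v)\mapsto\langle\Omega(u,v),q^y-q\rangle$. The Poincaré lemma therefore gives the equivalences (cf. [7])

$$B\text{ is Hessian}\iff\Omega\equiv0\iff\text{every }\omega_y\text{ is a gradient}.\tag{4}$$

**Lemma 3 (Upper Bounds).** *The upper bounds of Theorem 1 hold for all $m\ge1$ and $\xi>0$ if $\bar\eta$ is small enough.*

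**Lemma 4 (Transients).** *If $\xi\le1/2$ and $\bar\eta$ is small enough, then for every preconditioner the worst-case $\mathrm{Err}_T$ is at least $c\min\{1,1/(\eta T)\}$.*

**Lemma 5 (Conformal Case).** *If $n\ge3$ and $\Omega(u,v)\in\operatorname{span}(Hu,Hv)$ for all $u,v$ at every interior point, then $B$ is conformally Hessian.*

The idea behind Theorem 2 is that two constraints can make the occupancy measure travel around a small circle. If $\Omega\ne0$, this oscillation produces a steady drift, as in the rectification of vibratory motion [18]. A reward gradient that cancels the drift is then never followed. The difficulty is to make the circle close exactly and persist.

Fix an interior point of $\mathcal Q$. Choose affine coordinates in $\mathbb R^n$ centered there, with $H(0)=I$, and put $\tau=\Omega(e_1,e_2)$ at the origin. By the implicit function theorem, the scaled gradient that moves $q$ to a nearby $q'$ is a smooth function of $(q,q')$ that vanishes on the diagonal. Taylor's formula then gives a smooth matrix function $\mathcal H$ near $(0,0)$, with $\mathcal H(q,q)=H(q)$, such that the primal step takes $q$ to $q'$ whenever

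$$\eta_1\nabla_qL=\mathcal H(q,q')(q'-q).\tag{5}$$

For $N$-periodic sequences, set $h=2\pi/N$ and $Dx_t=(x_{t+1}-x_t)/h$. Let $\mathbf e=(1,0)^\top\in\mathbb R^2$.

**Lemma 6 (Self-Sustained Loop).** *For all sufficiently small $\varepsilon>0$ and $h=2\pi/N$, there exist a sign $\sigma$, mean-zero $N$-periodic sequences $x_t\in\mathbb R^n$ and $\mu_t\in\mathbb R^2$, a matrix $R\in\mathbb R^{2\times n}$, a vector $\bar p$, a probability vector $\nu$ on $\mathbb Z_N$, and a number $\delta\ge h/3$ such that*

$$\mathcal H(\varepsilon x_t,\varepsilon x_{t+1})Dx_t=\bar p+R^\top\mu_t,\tag{6a}$$

$$D\mu_t=-Rx_t+\delta(N\nu_t-1)\mathbf e,\tag{6b}$$

$$\nu_t>0\ \Longrightarrow\ \mu_{t+1,1}=\min_j\mu_{j,1}.\tag{6c}$$

*Moreover, $|x_t|\le2$. The quantities $\delta$, $R-[I_2\ 0]$, and $\mu_t-(-\sin ht,\sigma\cos ht)$ are $O(\varepsilon+h)$, and*

$$\bar p=\tfrac12\sigma\varepsilon\big(\tau+O(\varepsilon+h)\big).\tag{7}$$

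The term containing $\nu$ will be supplied by the projection onto $\lambda_1\ge0$. That projection pushes in only one direction, so the sign of $\delta$ is essential. We obtain it by comparing the two orientations of the circle.

*Proof of Theorem 2:* If $B$ is not Hessian, use (4) to choose the origin and an $H$-orthonormal pair $e_1,e_2$ with $\tau\neq0$. In case (c), Lemma 5 lets us also arrange $\tau\notin\operatorname{span}(e_1,e_2)$. If $B$ is Hessian, any choice will do.

*Scaling.* Fix small constants $\alpha_0,\varepsilon_0>0$ and set

$$N=\Big\lceil\frac{2\pi}{\alpha_0\sqrt{\eta_1\eta_2}}\Big\rceil,\quad \alpha=\frac h{\sqrt{\eta_1\eta_2}},\quad \varepsilon=\varepsilon_0\min\Big\{1,\sqrt{\tfrac{\eta_1}{\eta_2}}\Big\},\quad \ell=\varepsilon\sqrt{\tfrac{\eta_2}{\eta_1}}.$$

Then $h\le\alpha_0$, $\alpha\in[\alpha_0/2,\alpha_0]$, and $\varepsilon,\ell\le\varepsilon_0$. Also

$$\eta_1\alpha\ell=\varepsilon h,\qquad \eta_2\alpha\varepsilon=\ell h,\qquad \varepsilon\ell=\varepsilon_0^2\kappa.\tag{8}$$

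*The CMDP.* Apply Lemma 6, and let $\mu^{\min}$ be the componentwise minimum of $\mu_t$. Choose the data so that, as functions of the coordinate $q$,

$$\nabla_qV_r=\alpha\ell\,(\bar p+R^\top\mu^{\min}),\qquad V_g-b=\alpha\,(Rq+\varepsilon\delta\,\mathbf e).\tag{9}$$

All occupancy measures have the same mass. Hence any sufficiently small gradient is realized by a function on $S\times A$ with values in $[1/4,3/4]$, and (9) defines admissible $(r,g,b)$ for small $\alpha_0$. A fixed small positive multiple of $e_1+e_2$ lies in $\mathcal Q$ and satisfies both constraints with a fixed margin $\xi_0\in(0,1/2]$.

*The orbit.* Let $q_t=\varepsilon x_t$ and $\lambda_t=\ell(\mu_t-\mu^{\min})$. The entries of $\lambda_t$ lie in $[0,3\varepsilon_0]$, so $\lambda_t\in\Lambda$. By (6a), (8), and (9),

$$\eta_1\nabla_qL(\cdot,\lambda_t)=\varepsilon h(\bar p+R^\top\mu_t)=\mathcal H(q_t,q_{t+1})(q_{t+1}-q_t),$$

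which is (5). By (6b) and (8),

$$\lambda_t-\eta_2\big(V_g(\psi(q_t))-b\big)=\lambda_{t+1}-2\pi\ell\delta\nu_t\,\mathbf e.$$

We have $\delta>0$, and (6c) gives $\lambda_{t+1,1}=0$ whenever $\nu_t>0$. So the projection of this vector onto $\Lambda$ is $\lambda_{t+1}$. Thus $(q_t,\lambda_t)$ is a periodic orbit. Its mean occupancy measure is $q=0$, which is feasible.

*The gaps.* By (7)–(9),

$$\nabla_qL(\cdot,\bar\lambda)=\alpha\ell\bar p=\tfrac12\sigma\alpha\varepsilon_0^2\,\kappa\,\big(\tau+O(\varepsilon_0+\alpha_0)\big).$$

The value of $L(\cdot,\bar\lambda)$ at $q=0$ is at least $\bar V_r$, and $\mathcal Q$ contains a fixed ball around $0$. This proves (b).

For (c), move a fixed distance along the component of $\sigma\tau$ in $\ker R$. That component has norm at least $c$, because $R$ is close to $[I_2\ 0]$. The constraints do not change, and the reward increases by at least $c\kappa$.

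For (a), take $w\in\operatorname{span}(e_1,e_2)$ with $Rw=-\varepsilon\delta\mathbf e$. The point $w$ is feasible. Since $\mu_1^{\min}=-1+O(\varepsilon+h)$, its reward exceeds $\bar V_r$ by

$$\alpha\ell\varepsilon\delta\,(1+O(\varepsilon+h))\ge c\kappa h\ge c'\kappa\sqrt{\eta_1\eta_2}=c'\eta.\qquad∎$$

*Proof of Theorem 1:* The upper bounds are Lemma 3. For the lower bounds, pad the problem of Theorem 2 with *trivial constraints* $g_i\equiv1$, $b_i=1/(2(1-\gamma))$, whose multipliers stay at zero.

Fix $T$. The mean, over the $N$ starting points on the orbit, of the $T$-step averages of $(q_t,\lambda_t)$ equals the average over one period. Both $\mathrm{Gap}_T$ and $\mathrm{Err}_T$ are convex functions of these averages. So for each lower bound in Theorem 2, some starting point satisfies it at horizon $T$. Taking the larger of this bound and that of Lemma 4 proves the lower bounds.

For the rates, take $\eta_1=\eta_2=\bar\eta T^{-1/2}$ in (i), and $\eta_1=\bar\eta$, $\eta_2=\bar\eta T^{-2/3}$ in (ii). These orders are optimal because $\eta+1/(\eta T)\ge T^{-1/2}$ and $\kappa+1/(\eta T)\ge\sqrt\eta+1/(\eta T)\ge T^{-1/3}$. ∎

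## IV. Statewise Preconditioners

We call $B$ *statewise* if it is block diagonal, with one block $B_s(\theta)$ for each state. Each block may depend on the whole policy and on the environment.

**Theorem 7 (Only Policy Mirror Descent).** *In every environment, a statewise $B$ is Hessian if and only if, on the interior of $\Theta$,*

$$B_s(\theta)=d^\theta(s)\,\nabla^2\phi_s(\theta(s))\quad\text{for all }s,\tag{10}$$

*for some functions $\phi_s$ on the interior of $\Delta_A$.*

*Proof:* Put $G_s=B_s/d^\theta(s)$. By (3),

$$\omega_y(\theta)(s)=d^y(s)\,G_s(\theta)\,(y(s)-\theta(s)).$$

Under (10), $\omega_y$ is the gradient of $\sum_sd^y(s)\big[\phi_s(\theta(s))+\langle\nabla\phi_s(\theta(s)),y(s)-\theta(s)\rangle\big]$. So $B$ is Hessian by (4).

Conversely, suppose every $\omega_y$ has a symmetric Jacobian. Fix an interior $\theta$, and let $y$ differ from it only at $s$. Let $u$ and $v$ be directions in blocks $s$ and $s'\ne s$, respectively. At $\theta$ we have $\partial_u\omega_y(s')=0$, because $y(s')=\theta(s')$. Symmetry gives

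$$\langle u,(\partial_vG_s)(y(s)-\theta(s))\rangle=0.$$

Since $u$ and $y(s)$ are arbitrary, $\partial_vG_s=0$. Thus $G_s$ depends only on $\theta(s)$. Taking both $u$ and $v$ in block $s$ gives $(\partial_uG_s)v=(\partial_vG_s)u$, so $G_s$ is a Hessian. ∎

The block of $\nabla_\theta L$ at $s$ is $d^\theta(s)$ times the centered vector of Lagrangian action values. Condition (10) says that the visitation factor cancels exactly. What remains is, to first order, policy mirror descent [19].

Let $J_s=\operatorname{diag}\theta(s)-\theta(s)\theta(s)^\top$, acting on zero-sum vectors. The common rules have the following blocks.

| Rule | $B_s$ |
|---|---|
| Natural policy gradient | $d^\theta(s)J_s^{-1}$ |
| Projected Q-ascent | $d^\theta(s)I$ |
| PG-PD of [3] | $I$ |
| Softmax policy gradient | $J_s^{-2}$ |
| Softmax natural gradient with damping $\epsilon>0$ | $d^\theta(s)J_s^{-1}+\epsilon J_s^{-2}$ |

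The first two satisfy (10), with $\phi_s$ equal to the negative entropy and to $\frac12|\cdot|^2$, respectively.

**Corollary 8.** *Suppose $d^\theta$ is not constant in $\theta$. Then the last three rules are not Hessian, so Theorem 2(b) applies to each. If $|A|\ge3$, then $B=I$ is not conformally Hessian. In that case, in the setting of Theorem 1, the worst-case $\mathrm{Err}_T$ of PG-PD has floor $\Theta(\kappa)$ and best rate $\Theta(T^{-1/3})$.*

*Proof:* For each of the three rules, (10) would make $d^\theta(s)$ a function of $\theta(s)$ alone. These functions have a constant sum, so each would be constant.

Now let $|A|\ge3$. Since $d^\theta$ is not constant, $|S|\ge2$ and $n\ge4$. If $e^{-f}I$ satisfied (10), then $\nabla^2\phi_s=k_sI$ for a positive function $k_s$ on a domain of dimension at least two. In orthonormal coordinates, for $i\ne j$,

$$\partial_jk_s=\partial_j\partial_i^2\phi_s=\partial_i(\partial_i\partial_j\phi_s)=0.$$

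So $k_s$ is constant and $d^\theta(s)=e^{-f}/k_s$. Summing over $s$ shows that $f$ is constant, and hence so is $d^\theta$, a contradiction. ∎

## V. Conclusion

With two or more constraints, one integrability condition decides whether PG-PD needs separated timescales, and whether its best worst-case rate is $T^{-1/2}$ or $T^{-1/3}$. For statewise rules, this condition singles out policy mirror descent.

The lower bounds concern bounded constant stepsizes and worst-case initial points, and we do not claim that the periodic orbits are attracting. Our construction needs two constraints, so it does not settle the single-constraint case. For preconditioners that are conformally Hessian but not Hessian, and for $n=2$, we have established the floor $\kappa$ only for the duality gap.

## Appendix

### A. Proof of Lemma 3

Write $L_t=L(\theta_t,\lambda_t)$ and $\Delta_t=\theta_{t+1}-\theta_t$. Then

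$$T\,\mathrm{Gap}_T=\max_{y\in\Theta}\sum_{t<T}\big(L(y,\lambda_t)-L_t\big)+\max_{\lambda\in\Lambda}\sum_{t<T}\big(L_t-L(\theta_t,\lambda)\big).\tag{11}$$

*Dual sum.* Let $c_t=V_g(\theta_t)-b$. The projection inequality gives

$$2\eta_2\langle c_t,\lambda_{t+1}-\lambda\rangle\le|\lambda_t-\lambda|^2-|\lambda_{t+1}-\lambda|^2.$$

Over an interval $I$ of $k$ steps, $\sum_I\langle c_t,\lambda_t-\lambda_{t+1}\rangle$ is at most $C\eta_2k$. It is also at most $C+C\eta_1k$, by summation by parts and $|\Delta_t|\le C\eta_1$. Hence

$$\sum_{t\in I}\big(L_t-L(\theta_t,\lambda)\big)\le C/\eta_2+C\eta k.\tag{12}$$

Since $\eta\le\kappa$, this suffices for the second sum in (11) in both cases.

*One primal step.* Put

$$u_t=\langle\nabla_\theta L(\theta_t,\lambda_t),\Delta_t\rangle,\qquad n_t=\eta_1\nabla_\theta L(\theta_t,\lambda_t)-B(\theta_t)\Delta_t.$$

The vector $n_t$ is normal to the product set $\Theta$ at $\theta_{t+1}$. So for every $s$ and $y$,

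$$\langle n_t(s),y(s)-\theta_t(s)\rangle\le\langle n_t(s),\Delta_t(s)\rangle.\tag{13}$$

The right side is nonnegative, as $y=\theta_t$ shows. Its sum over $s$ is $\eta_1u_t-\langle\Delta_t,B(\theta_t)\Delta_t\rangle$. It follows that $c|\Delta_t|^2/\eta_1\le u_t\le C|\Delta_t|\le C\eta_1$. Multiplying (13) by $d^y(s)/d^{\theta_t}(s)\le C$, summing over $s$, and using (3) gives

$$L(y,\lambda_t)-L_t\le\eta_1^{-1}\langle\omega_y(\theta_t),\Delta_t\rangle+Cu_t.\tag{14}$$

For small $\bar\eta$, smoothness gives

$$L(\theta_{t+1},\lambda_t)-L_t\ge u_t-C|\Delta_t|^2\ge u_t/2.\tag{15}$$

Thus $L_{t+1}-L_t\ge u_t/2-C\eta_2$. Together with $u_t\le C\eta_1$, this yields

$$\sum_{t<T}u_t\le C+C\eta T.\tag{16}$$

*Hessian case.* By (4), $\omega_y$ is a gradient. It is bounded and Lipschitz uniformly in $y$. Telescoping its potential gives

$$\sum_{t<T}\langle\omega_y(\theta_t),\Delta_t\rangle\le C+C\sum_{t<T}|\Delta_t|^2\le C+C\eta_1\sum_{t<T}u_t.$$

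Now (14) and (16) prove the upper bound in (i).

*A recursion.* Suppose that $0\le\delta_t\le C$, $z_t\ge\delta_t$, and

$$\delta_{t+1}\le\delta_t-c\eta_1z_t^2+C\eta_1\kappa^2.\tag{17}$$

Since $z_t^2/(\delta_t+\kappa)\ge z_t-\kappa$,

$$\log\frac{\delta_{t+1}+\kappa}{\delta_t+\kappa}\le\frac{\delta_{t+1}-\delta_t}{\delta_t+\kappa}\le-c\eta_1z_t+C\eta_1\kappa.$$

Summation gives

$$\sum_{t<T}z_t\le C\Big(\kappa T+\frac{1+\log(1/\kappa)}{\eta_1}\Big).\tag{18}$$

*Slow multiplier, $\eta_2\le\eta_1$.* This case follows the approach of [3], [4]. Let $\delta_t=\max_yL(y,\lambda_t)-L_t$. By (14), $\eta_1\delta_t\le C|\Delta_t|$, so $u_t\ge c\eta_1\delta_t^2$. The dual step changes this gap by at most $C\eta_2=C\eta_1\kappa^2$. Hence (15) gives (17) with $z_t=\delta_t$, and (18) bounds the first sum in (11).

*Fast multiplier, $\eta_1\le\eta_2$.* Here $\kappa^2=\eta_1/\eta_2\ge\eta_1$. We use a moving average as a comparator, in the spirit of [20], [21]. Let $\beta\ge1$ and $\alpha_t\in[0,1]$ be chosen below, with $(\beta+1)\bar\eta\le1$. Define policies $y_t$ and numbers $Z_t$ by $y_0=\theta_0$, $Z_0=\min_{\lambda\in\Lambda}L(\theta_0,\lambda)$, and

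$$\begin{aligned}q^{y_{t+1}}&=q^{y_t}+\beta\eta_1(q^{\theta_t}-q^{y_t})+\alpha_t\eta_1(q^{\theta^\star}-q^{y_t}),\\ Z_{t+1}&=Z_t+\beta\eta_1(L_t-Z_t)+\alpha_t\eta_1(V^\star-Z_t).\end{aligned}$$

Until $\beta$ is fixed, constants do not depend on it. Since $L$ is affine in $q$ and $L(\theta^\star,\lambda)\ge V^\star$,

$$Z_t-L(y_t,\lambda)\le\sum_{k<t}w_k\big(L_k-L(\theta_k,\lambda)\big),\qquad w_k=\beta\eta_1\prod_{k<j<t}(1-\beta\eta_1-\alpha_j\eta_1).$$

The weights are nondecreasing in $k$, are at most $\beta\eta_1$, and sum to at most one. Write the right side as a nonnegative combination of sums over terminal intervals, and apply (12). This gives

$$Z_t\le L(y_t,\lambda)+C_1\beta\kappa^2\qquad\text{for all }\lambda\in\Lambda.\tag{19}$$

Let $v_t=\theta_t-y_t$. We have $q^{\theta_{t+1}}-q^{y_{t+1}}=(1-\beta\eta_1)(q^{\theta_t}-q^{y_t})+O(\eta_1)$, so $|v_t|\le C/\beta$. Taylor expansion of $\psi$ then gives

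$$y_{t+1}-y_t=\beta\eta_1v_t+O\big(\eta_1(|v_t|+\alpha_t)\big)=O(\eta_1).\tag{20}$$

For $W_t=\frac12\langle v_t,B(\theta_t)v_t\rangle$, it follows that

$$W_{t+1}-W_t\le\langle B(\theta_t)\Delta_t,v_t\rangle-2\beta\eta_1W_t+C\eta_1(|v_t|^2+\alpha_t^2+\eta_1).$$

By (13) with $y=y_t$ and smoothness, the inner product is at most $\eta_1(L_t-L(y_t,\lambda_t))+C\eta_1(|v_t|^2+\eta_1)$. Fix $\beta$ large enough to absorb the terms in $|v_t|^2$, and let constants depend on it from now on. Using (19),

$$W_{t+1}-W_t\le\eta_1\big(L_t-Z_t-|v_t|^2+C\alpha_t^2+C\kappa^2\big).$$

Now define $\delta_t=V^\star+C_1\beta\kappa^2-Z_t+\beta W_t$. It is bounded, and it is nonnegative by (19) with $\lambda=\lambda^\star$. The last inequality gives

$$\delta_{t+1}-\delta_t\le\eta_1\big(-\alpha_t\delta_t+\alpha_t\beta W_t-\beta|v_t|^2+C\alpha_t^2+C\kappa^2\big).$$

Choose $\alpha_t=c_0\delta_t$ with $c_0$ small. Then (17) holds with $z_t=\delta_t+|v_t|$, and (20) gives $|y_{t+1}-y_t|\le C\eta_1z_t$.

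Finally, replacing $\omega_y(\theta_t)$ by $\omega_y(y_t)$ changes $\langle\omega_y(\theta_t),\Delta_t\rangle$ by at most $C\eta_1|v_t|$. Write $\Delta_t=(y_{t+1}-y_t)+(v_{t+1}-v_t)$ and sum the second part by parts. We obtain

$$\sum_{t<T}\langle\omega_y(\theta_t),\Delta_t\rangle\le C+C\eta_1\sum_{t<T}z_t.$$

Together with (14), (16), and (18), this proves the upper bound in (ii). ∎

### B. Proof of Lemma 4

Fix an action $a_1$, let $r(s,a)=\mathbf 1\{a\ne a_1\}$, and start from $\lambda_0=0$.

First take only trivial constraints, and let $\theta_0$ always play $a_1$. The optimality gap at time $t$ is at least $[1-C\eta_1t]_+$. So $\mathrm{Err}_T\ge c\min\{1,1/(\eta_1T)\}$. This proves the lemma unless $\eta_2\le\eta_1$ and $\kappa$ is smaller than a constant of our choice.

In that case, replace the first constraint by $g_1=1-r$ and $b_1=1/(2(1-\gamma))$, and let $\theta_0$ never play $a_1$. The gap $\delta_t$ of the slow-multiplier case starts at zero, so (17) keeps it below $C\kappa$.

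If $\lambda_{t,1}\le1/2$, then $\delta_t=(1-\lambda_{t,1})V_{g_1}(\theta_t)$. For small $\kappa$ this forces $V_{g_1}(\theta_t)\le b_1/2$, so the multiplier rises by at least $\eta_2b_1/2$. If $\lambda_{t,1}>1/2$, it falls by at most $\eta_2b_1\le1/4$. The projection at zero is therefore never active, and

$$\eta_2T(b_1-\bar V_{g_1})\ge\lambda_{T,1}\ge\min\{\eta_2b_1T/2,\ 1/4\}.$$

Here $\mathrm{Err}_T=(\lambda_{\max}-1)(b_1-\bar V_{g_1})$ and $\lambda_{\max}\ge4$, which proves the claim. ∎

### C. Proof of Lemma 5

At a given point, let $K(u,v)=H^{-1}\Omega(u,v)$, so that $K(u,v)\in\operatorname{span}(u,v)$. For $u\ne0$, the map $K(u,\cdot)$ induces a linear map on $\mathbb R^n/\mathbb Ru$ for which every nonzero vector is an eigenvector. The induced map is therefore multiplication by

$$\varphi(u)=\frac{\operatorname{tr}K(u,\cdot)}{n-1},$$

and $\varphi$ is a smooth one-form. For independent $u,v$, the vector $K(u,v)-\varphi(u)v+\varphi(v)u$ lies in both $\mathbb Ru$ and $\mathbb Rv$. So it vanishes.

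For each constant vector $w$, the one-form $\vartheta_w=\langle Hw,dq\rangle$ thus satisfies $d\vartheta_w=\varphi\wedge\vartheta_w$. Differentiating again gives $d\varphi\wedge\vartheta_w=0$. The forms $\vartheta_w$ span all covectors and $n\ge3$, so $d\varphi=0$. On the convex interior of $\mathcal Q$ we may write $\varphi=df$. Then every $e^{-f}\vartheta_w$ is closed, and $e^{-f}B$ is Hessian by (4). ∎

### D. Proof of Lemma 6

All constants in this proof are independent of $N$, $\varepsilon$, $\sigma$, and $\nu$.

Let $\operatorname{avg}$ denote the mean over a period, and let $\|f\|^2=\operatorname{avg}|f_t|^2$. For mean-zero sequences put $\|f\|_{+}=\|Df\|$ and $\|f\|_{-}=\|D^{-1}f\|$, where $D^{-1}f$ has mean zero. Such sequences satisfy

$$\max_t|f_t|\le2\pi\operatorname{avg}|Df_t|\le2\pi\|f\|_+.\tag{21}$$

In particular, $\|N\nu-1\|_-\le4\pi$ for every probability vector $\nu$.

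Let $\Pi$ be the orthogonal projection onto the plane $\operatorname{span}(e_1,e_2)$. The first planar harmonic of a sequence is $\hat f=2\operatorname{avg}(\Pi f_t\,e^{-iht})\in\mathbb C^2$. Define

$$x_t^\sigma=e_1\cos ht+\sigma e_2\sin ht,\qquad \mathcal F(x)_t=\big(\mathcal H(\varepsilon x_t,\varepsilon x_{t+1})-I\big)Dx_t.$$

The first planar harmonic of $x^\sigma$ is $z=(1,-i\sigma)$. By (21), on the ball $\|x\|_+\le2$,

$$\|\mathcal F(x)\|\le C\varepsilon,\qquad\|\mathcal F(x)-\mathcal F(x')\|\le C\varepsilon\|x-x'\|_+.\tag{22}$$

We will solve

$$Dp+Mx=\delta(N\nu-1)e_1,\qquad p:=Dx+\mathcal F(x),\tag{23}$$

with $M$ symmetric and supported on the upper left $2\times2$ block.

*Step 1: Solution for a given $\nu$.* This is a Lyapunov–Schmidt argument. Let $\mathcal N$ be the set of probability vectors supported on $\{t:\sin ht\ge1/2\}$. Fix $\nu\in\mathcal N$, and put $w=\sum_t\nu_t\sin ht\in[1/2,1]$.

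Write $x=x^\sigma+\chi$ and $M=\Pi+K$, where $\chi$ lies in the space $\mathcal X$ of mean-zero sequences with $\hat\chi=0$. Equation (23) becomes

$$(D^2+\Pi)\chi+Kx^\sigma-\delta(N\nu-1)e_1=-(D^2+\Pi)x^\sigma-K\chi-D\mathcal F(x^\sigma+\chi).\tag{24}$$

The left side is a linear map $\mathcal L_\nu$ of $(\chi,K,\delta)$. We give these triples the norm $\|\chi\|_++|K|+|\delta|$. We claim that $\mathcal L_\nu$ has a uniformly bounded inverse on mean-zero sequences with the norm $\|\cdot\|_-$.

The first planar harmonic of the equation $\mathcal L_\nu(\chi,K,\delta)=f$ reads

$$K_{12}-i\sigma K_{22}=\hat f_2,\qquad K_{11}-i\sigma K_{12}-2\delta\sum_t\nu_te^{-iht}=\hat f_1.$$

The first equation determines $K_{12}$ and $K_{22}$. The imaginary part of the second determines $\delta$, since $w\ge1/2$. Its real part then determines $K_{11}$. All four numbers are $O(|\hat f|)=O(\|f\|_-)$.

It remains to invert $D^2+\Pi$ on $\mathcal X$. At frequency $k$, with $|k|\le N/2$, the symbol of $D$ is $\zeta_k=(e^{ikh}-1)/h$, and $|\zeta_k|\ge2|k|/\pi$. In the plane only $|k|\ge2$ occurs, and there

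$$|\zeta_k^2+1|\ge(1-\pi^2/16)|\zeta_k|^2.$$

Off the plane the symbol is $\zeta_k^2$ with $k\ne0$. Parseval's identity gives $\|\chi\|_+\le C\|(D^2+\Pi)\chi\|_-$, which proves the claim.

Consider a ball of radius $\varrho\le1$ around the zero triple. By (22), the right side of (24) has norm at most $C(h+\varrho^2+\varepsilon)$ there, and Lipschitz constant at most $C(\varrho+\varepsilon)$. Its composition with $\mathcal L_\nu^{-1}$ is thus a $\frac12$-contraction of a ball of radius $C_2(\varepsilon+h)$. We obtain a solution of (23) that is continuous in $\nu$ and satisfies

$$\|x-x^\sigma\|_++|M-\Pi|+|\delta|\le C_2(\varepsilon+h).\tag{25}$$

*Step 2: Choice of $\nu$.* Factor $M=R^\top R$, taking the rows of $R$ to be

$$R_{11}e_1^\top\quad\text{and}\quad(M_{12}e_1+M_{22}e_2)^\top/\sqrt{M_{22}},\qquad R_{11}=\sqrt{M_{11}-M_{12}^2/M_{22}}.$$

Then $R=[I_2\ 0]+O(\varepsilon+h)$. Let $\mu$ be the mean-zero solution of

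$$D\mu=-Rx+(\delta/R_{11})(N\nu-1)\mathbf e.$$

By (23), $p=\bar p+R^\top\mu$, where $\bar p=\operatorname{avg}\mathcal F(x)=O(\varepsilon)$. These two equations are (6b) and (6a), with $\delta/R_{11}$ in place of $\delta$.

By (21) and (25), $|x_t|\le2$ and $\mu_t=(-\sin ht,\sigma\cos ht)+O(\varepsilon+h)$ uniformly in $t$. It follows that $p_t$, and hence $Dx_t$, is uniformly bounded. It also follows that every minimizer of $t\mapsto\mu_{t+1,1}$ satisfies $\sin ht\ge1/2$.

Map $\nu$ to the set of probability vectors supported on these minimizers. This correspondence sends $\mathcal N$ into itself, has nonempty convex values, and has a closed graph. Kakutani's fixed point theorem gives $\nu$ satisfying (6c). We fix such a solution for each sign $\sigma$.

*Step 3: The drift.* Since $Dx_t$ is bounded,

$$\mathcal H(\varepsilon x_t,\varepsilon x_{t+1})-I=\varepsilon\,\partial_{x_t}H(0)+O(\varepsilon^2+\varepsilon h).$$

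By (25), we may replace $x$ by $x^\sigma$ in the leading term of $\operatorname{avg}\mathcal F(x)$. Averaging the resulting products of sines and cosines gives

$$\bar p=\tfrac12\sigma\varepsilon\big[(\partial_{e_1}H)e_2-(\partial_{e_2}H)e_1\big]+O(\varepsilon(\varepsilon+h)),$$

which is (7).

*Step 4: One orientation has $\delta\ge h/2$.* The first planar harmonic of (23) is

$$\zeta_1^2z+\zeta_1\widehat{\mathcal F(x)}+Mz=2\delta\sum_t\nu_te^{-iht}\,\mathbf e.$$

Multiply by $z^*$ and take imaginary parts. We have $z^*z=2$, the number $z^*Mz$ is real, and $\zeta_1=i-h/2+O(h^2)$. Therefore

$$\delta w=h-\operatorname{avg}\langle x^\sigma,\mathcal F(x)\rangle+O(h(\varepsilon+h)).\tag{26}$$

The middle term may be much larger than $h$. We show that it nearly changes sign with the orientation.

Use unprimed letters for $\sigma=+1$ and primed letters for $\sigma=-1$. Let $\tilde x_t=x'_{-t}$. Then $\tilde x-x^+\in\mathcal X$ and $D\tilde x_t=-(Dx')_{-t-1}$. Exchanging the two arguments of $\mathcal H$ changes it by $O(\varepsilon h)$, so

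$$\mathcal F(\tilde x)_t=-\mathcal F(x')_{-t-1}+O(\varepsilon h).\tag{27}$$

Thus $\tilde p:=D\tilde x+\mathcal F(\tilde x)$ satisfies $\tilde p_t=-p'_{-t-1}+O(\varepsilon h)$. Applying $D$ to the sequence $t\mapsto-p'_{-t-1}$ gives

$$(Dp')_{-t-2}=-M'\tilde x_{t+2}+\delta'(N\nu'_{-t-2}-1)e_1.$$

Consequently, $\|D\tilde p+M'\tilde x\|_-\le C(h+|\delta'|)$.

The triple $(\tilde x-x^+,K',0)$ lies in the ball of Step 1, and it solves (24) for $(+1,\nu)$ up to this residual. The contraction property gives

$$\|x-\tilde x\|_+\le C(h+|\delta'|).$$

Combining this with (22), (27), and $x_t^+=x^-_{-t-1}+O(h)$, we get

$$\big|\operatorname{avg}\langle x^+,\mathcal F(x)\rangle+\operatorname{avg}\langle x^-,\mathcal F(x')\rangle\big|\le C\varepsilon(h+|\delta'|).$$

Add the two versions of (26). For small $\varepsilon$ and $h$,

$$\delta w+\delta'w'\ge\tfrac32h-\tfrac12|\delta'|.$$

Recall that $w,w'\in[1/2,1]$. If $\delta'\le0$, this gives $\delta\ge3h/2$. If $0<\delta'<h/2$, it gives $\delta\ge3h/4$. In every case $\max\{\delta,\delta'\}\ge h/2$.

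Choose the corresponding orientation. Since $R_{11}$ is close to one, the coefficient $\delta/R_{11}$ in (6b) is at least $h/3$, which completes the proof. ∎
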